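# A Sharp Width-Free Generalization Bound for the Pure Square Euclidean Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pure Square Euclidean Distance (PSED) is a chance-corrected loss that compares the similarity matrix of a representation with the class adjacency matrix. Its known generalization bound applies to one network chosen independently of the sample, and it grows with the widths of the layers. We prove a bound that holds uniformly over fully connected networks with coordinatewise Lipschitz activations and contains no width or dimension. Let $\beta$ be the product of the Frobenius norms of the layers, measured in units of the RBF bandwidth. At fixed depth and with balanced classes, the normalized generalization error is $O(\beta\sqrt{\log(1+\beta^2)/n})$. Earlier width-free arguments for nonlinear embeddings give $\beta^2/\sqrt n$. One ReLU layer already attains our rate, including the logarithm. The bounds also cover arbitrary class sizes.

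## 1. Introduction

A representation is useful for classification when samples of one class are more similar than samples of different classes. Wang et al. (2025) turned this requirement into the PSED loss. Their Theorem 5.2 bounds the gap between the empirical and expected loss for the RBF kernel of a fully connected network. Its leading term has order

$$
\sqrt{n\log(1/\delta)}\,\Big(1+qn+\max_r m_r\Big)\,\gamma R^2\sqrt{d_0}\prod_{l<L}\rho_l\sqrt{d_l}\,\|W_l\|_{\psi_L}. \tag{1}
$$

Here $m_r$ are the class sizes, $q$ is the fraction of same-class pairs, $\gamma$ is the kernel parameter and $R$ is the input radius. The $d_l$ are the layer dimensions, the $\rho_l$ are Lipschitz constants, and $\|\cdot\|_{\psi_L}$ is an Orlicz norm. The printed bound is smaller than (1) by a factor $n$. We restore that factor because it is present in the inequality of Escande (2024) from which the bound is derived.

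The proof of (1) does not allow the weights to depend on the sample, so it does not cover a trained network. For that purpose one needs a uniform bound. The natural scale is

$$
\beta(h,\gamma)=\sqrt\gamma\,R\prod_{l=1}^L\rho_l\|W_l\|_F .
$$

Existing uniform methods give a normalized error of order $\beta\sqrt{d_L/n}$ or $\beta^2/\sqrt n$. We show that the correct width-free order is $\Psi(\beta)/\sqrt n$, where

$$
\Psi(\beta)=\beta\sqrt{\log(1+\beta^2)} .
$$

Our contributions are the following.

- We bound the Rademacher complexity of deep RBF kernels by $\Psi(\beta)$ times the worst-case complexity of a single normalized neuron. No logarithm of the sample size or of a width appears.
- We deduce a PSED bound for trained weights and a trained bandwidth. For large $\beta$ and fixed depth, the width-free sample size for accuracy $\varepsilon$ falls from $\beta^4/\varepsilon^2$ to $\beta^2\log\beta/\varepsilon^2$.
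- We prove a matching lower bound, which shows that the factor $\sqrt{\log\beta}$ cannot be removed.

All proofs are in the Appendix.

## 2. Related Work

We discuss bounds for similarity losses first, and then bounds for the networks themselves.

### 2.1. Similarity Losses

Maurer & Pontil (2019) and Ni & Huo (2024) give uniform bounds for U-statistics and kernel statistics through the Gaussian complexity of the vector-valued embedding. Under a Frobenius constraint, this complexity carries a factor $\sqrt{d_L}$. The same factor arises from bounds for aggregations that are Lipschitz in the supremum norm (Attias & Kontorovich, 2024).

The closest work is by Kozdoba & Mannor (2021). They remove the output dimension for a nonlinear layer by treating the squared distance as an average over coordinates. The resulting bound is quadratic in the weights, and their argument gives $\beta^2/\sqrt n$ in our setting.

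### 2.2. Learnability

For scalar ReLU networks, Golowich et al. (2018) proved a width-free bound with a factor $\sqrt L$, which Sellke (2023) refined. Magen & Shamir (2023) treated general coordinatewise activations. They also showed that an arbitrary Lipschitz function of a Frobenius-bounded embedding can require exponentially many samples. Lipschitz continuity of the kernel is therefore not enough for our purpose. We use scalar bounds as a black box.

## 3. Definition and Analytic Solution

Fix labels $y_1,\dots,y_n$ with class sizes $m_1,\dots,m_k$. The inputs $X_i$ are independent, their laws depend only on their labels, and $\|X_i\|\le R$. Put

$$
q=\sum_r\frac{m_r(m_r-1)}{n(n-1)},\qquad c_{ij}=2\big(q-\mathbf 1[y_i=y_j]\big).
$$

The diagonal terms cancel in the closed form of Wang et al. (2025, Eq. 8). The empirical and expected losses of a symmetric kernel $K$ are therefore

$$
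\hat d(K)=\sum_{i\ne j}c_{ij}K(X_i,X_j),\qquad d(K)=\mathbb E\,\hat d(K).
$$

We assume $0<q<1$, since otherwise both vanish.

**Definition 3.1.** For $i$ in class $r$, let

$$
c_i=\sum_{j\ne i}|c_{ij}|=2q(n-m_r)+2(1-q)(m_r-1).
$$

The *label scale* is $V=(\sum_ic_i^2)^{1/2}$. The *effective sample size* is $n_*=V^2/\max_ic_i^2\ge1$.

Clearly $V\le2\sqrt n\,(qn+\max_rm_r)$, so $V$ is at most twice the corresponding factor in (1). For equal class sizes, $n_*=n$ and $\sum_ic_i=V\sqrt n$.

Throughout, $C$ and $c$ denote positive absolute constants, and the $\epsilon_i$ are independent uniform signs.

## 4. Properties Analysis

The next two properties separate the effect of the labels from that of the kernel. In both, kernels are symmetric and take values in $[1-\vartheta,1]$.

**Property 1. (One kernel)** If $K$ is independent of the sample, then with probability at least $1-\delta$,

$$
|\hat d(K)-d(K)|\le\vartheta V\sqrt{2\log(2/\delta)} .
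$$

**Property 2. (A class of kernels)** Let $\mathcal K$ contain the constant kernel $1$. Suppose that every list of $m$ pairs, for every $m$ and with repetitions allowed, satisfies

$$
\mathbb E\sup_{K\in\mathcal K}\sum_{i\le m}\epsilon_iK(x_i,x_i')\le\Gamma\sqrt m .
$$

Then $\sup_{\mathcal K}|\hat d-d|$ has mean at most $41\Gamma V$. It exceeds its mean by more than $\vartheta V\sqrt{2\log(1/\delta)}$ with probability at most $\delta$.

An RBF kernel has $\vartheta\le1$. For a fixed network, Property 1 thus replaces all the network factors in (1) by a constant. For a trained network, the task is to determine $\Gamma$.

## 5. Learnability of the PSED Loss

### 5.1. Network Structure

Let $h_0(x)=x$ and $h_l=\sigma_l(W_lh_{l-1})$ for $l\le L$. Each $\sigma_l$ is a fixed $\rho_l$-Lipschitz function applied coordinatewise, such as ReLU or sigmoid. Let $\mathcal K_L(\beta)$ consist of all kernels

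$$
K(x,x')=\exp\big(-\gamma\|h_L(x)-h_L(x')\|^2\big),\qquad \beta(h,\gamma)\le\beta,
$$

with arbitrary widths. These kernels have $\vartheta=\min(1,4\beta^2)$.

Suppose that no $W_l$ vanishes, since otherwise $K\equiv1$. Put $P_l=R\prod_{i\le l}\rho_i\|W_i\|_F$ and $z^l=(h_l-h_l(0))/P_l$. Write each nonzero row of $W_l$ as $r_jw_j$ with $r_j>0$ and $\|w_j\|=1$, and put $o_j=r_j\langle w_j,h_{l-1}(0)\rangle$. Then

$$
z^l_j=\frac{r_j}{\|W_l\|_F}\,u_j,\qquad u_j=\phi_j(\langle w_j,z^{l-1}\rangle),\qquad
\phi_j(s)=\frac{\sigma_l(o_j+r_jP_{l-1}s)-\sigma_l(o_j)}{\rho_lr_jP_{l-1}}. \tag{2}
$$

Zero rows give zero coordinates and are omitted. Each $\phi_j$ is 1-Lipschitz and vanishes at $0$. By induction, $|u_j|\le1$ and $\|z^l\|\le1$.

Let $\mathcal U_l$ be the set of all such *normalized units* $u_j$ of layer $l$, together with $0$. Let $A_L\ge1$ be the least number such that

$$
\mathbb E\sup_{u\in\mathcal U_l}\Big|\sum_{i\le m}\epsilon_iu(x_i)\Big|\le A_L\sqrt m
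$$

for all $l\le L$, all $m$ and all inputs. Known scalar results give the following.

**Property 3. (One unit)** Always $A_L\le C^L$. For ReLU, $A_L\le1+\sqrt{2(L+1)}$.

### 5.2. Complexity Inequality

**Theorem 5.1.** *For every $\beta>0$ and every list of $m$ pairs of inputs,*

$$
\mathbb E\sup_{K\in\mathcal K_L(\beta)}\sum_{i\le m}\epsilon_iK(x_i,x_i')\le CA_L\Psi(\beta)\sqrt m .
$$

### 5.3. Generalization Bound for the PSED Loss

**Theorem 5.2.** *We have $\mathbb E\sup_{\mathcal K_L(\beta)}|\hat d-d|\le CA_L\Psi(\beta)V$. With probability at least $1-\delta$,*

$$
\sup_{K\in\mathcal K_L(\beta)}|\hat d(K)-d(K)|\le V\Big(CA_L\Psi(\beta)+\min(1,4\beta^2)\sqrt{2\log(1/\delta)}\Big).
$$

*Moreover, with probability at least $1-\delta$, all depth-$L$ networks and bandwidths with $\beta(h,\gamma)\ge1$ simultaneously satisfy this bound with their own value $\beta=\beta(h,\gamma)$.*

The last statement can be evaluated after training. It needs no prior bound or tail assumption on the weights.

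For the converse, take ReLU activations. Let $\mathcal D_L(\beta)$ be the supremum of $\mathbb E\sup_{\mathcal K_L(\beta)}|\hat d-d|$ over input dimensions and class-conditional laws.

**Theorem 5.3.** *For every label vector, every $\beta>0$ and every $L\ge 1$,*

$$
\mathcal D_1(\beta)\ge cV\min\{\Psi(\beta),\sqrt{n_*}\},\qquad
\mathcal D_L(\beta)\ge cV\min\{\beta^2,\beta,\sqrt{n_*}\}.
$$

Together with the trivial bound $|\hat d-d|\le\sum_ic_i$, these theorems give the following.

**Corollary 5.4.** *For ReLU networks and equal class sizes, whatever the number of classes,*

$$
c\min\Big\{1,\frac{\Psi(\beta)}{\sqrt n}\Big\}\le\frac{\max_{l\le L}\mathcal D_l(\beta)}{\sum_ic_i}\le C\sqrt L\,\min\Big\{1,\frac{\Psi(\beta)}{\sqrt n}\Big\}.
$$

## 6. Methodology

The kernel equals $e^{-F}$, where $F$ is a weighted sum of squares. Direct contraction costs $\beta^2$ because it ignores that $e^{-F}$ is flat where $F$ is large. We write a factor of $e^{-F}$ as the probability that no unit in a random sample is active. Contraction is then needed only on the surviving pairs, where $F$ is bounded on average.

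This requires short descriptions of the sets on which the units are active. The hidden layers are described once, and that description is shared by all output units. Each description is then corrected on geometrically shrinking sets, which avoids a factor $\log m$.

Several ingredients come from earlier work.

- Dyadic decompositions of squares are used for restricted isometries by Bourgain (2014) and Haviv & Regev (2016).
- Covering by a mistake bound goes back to Zhang (2002). Burstein et al. (2026) use one descent potential across all scales.
- The halving argument in Lemma 8.2 is due to Alon et al. (2021), and Lemma 8.3 is a multilevel form of Maurey's sampling method.
- The lower bound uses point–line incidences over function fields. Goh and Hatami used incidences over algebraic integers for a related purpose in communication complexity; see the account in Adibelli & Tomon (2026).

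## 7. Conclusion

Over networks of bounded depth, the worst-case uniform error of PSED has order $V\Psi(\beta)$ whenever $\Psi(\beta)^2\le n_*$. Two points are not settled here. The logarithm is shown to be necessary at depth one, so a gap of $\sqrt{\log\beta}$ remains for networks of depth exactly $L\ge2$. We also have not optimized the scalar constant $A_L$, and any improvement of it passes directly to Theorem 5.2.

# Appendix

## 8. Proof

We use the contraction inequality with an offset (Meir & Zhang, 2003). If the $\psi_i$ are $\rho$-Lipschitz and the functions $g_i$ and $o$ are bounded, then

$$
\mathbb E\sup_\theta\Big[\sum_i\epsilon_i\psi_i(g_i(\theta))+o(\theta)\Big]\le\mathbb E\sup_\theta\Big[\rho\sum_i\epsilon_ig_i(\theta)+o(\theta)\Big].
$$

Let $\Phi$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at $0$, extended by constants outside that interval. It has a $t$-net of size $e^{C/t}$ in the supremum norm.

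### 8.1. Proofs of Properties

**Property 1.** Changing $X_i$ changes $\hat d(K)$ by at most $2\vartheta c_i$. McDiarmid's inequality gives Property 1, and also the tail bound in Property 2. □

**Property 2.** Given real numbers $a_i$, repeat the $i$th pair $\lceil Na_i^2\rceil$ times, divide by $\sqrt N$, and let $N\to\infty$. The central limit theorem and bounded second moments give

$$
\mathbb E\sup_K\sum_ia_ig_iK(x_i,x_i')\le\Gamma\|a\|
$$

for independent standard Gaussians $g_i$. Jensen's inequality replaces the $g_i$ by signs at the cost of a factor $\sqrt{\pi/2}$. The class of functions $\bar K=1-K$ contains $0$, so

$$
\mathbb E\sup_K\Big|\sum_ia_i\epsilon_i\bar K(x_i,x_i')\Big|\le\sqrt{2\pi}\,\Gamma\|a\|. \tag{3}
$$

A sum over $i\ne j$ is four times the average, over subsets $I\subset[n]$, of the sum over $i\in I$, $j\notin I$. Fix $I$, and let $\mathbb E_I$ integrate the inputs indexed by $I$. Split each centered term as

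$$
(\bar K_{ij}-\mathbb E_I\bar K_{ij})+(\mathbb E_I\bar K_{ij}-\mathbb E\bar K_{ij}).
$$

Condition on the inputs outside $I$ and symmetrize. The first part contributes at most

$$
2\,\mathbb E\sup_K\Big|\sum_{i\in I}\epsilon_i\sum_{j\notin I}c_{ij}\bar K(X_i,X_j)\Big| .
$$

For each $i$, the inner sum is an average of terms $a_i\bar K(X_i,X_j)$ with $|a_i|\le c_i$, obtained by drawing $j$ proportionally to $|c_{ij}|$. Jensen's inequality and (3) bound the display by $2\sqrt{2\pi}\,\Gamma V$. The second part obeys the same bound, after moving $\mathbb E_I$ outside the supremum and exchanging the roles of $i$ and $j$. Finally, $16\sqrt{2\pi}<41$. □

**Property 3.** For ReLU, $\pm u$ is a scalar network of depth at most $L+1$ with unit Frobenius norms, applied to $x/R$. Theorem 1 of Golowich et al. (2018) gives the constant $1+\sqrt{2(L+1)\log2}$.

In general we use a standard chain rule (compare Chu & Raginsky, 2023). Let $T\subset[-1,1]^m$ be the set of normalized pre-activations of a layer, and let $w(T)$ be its Gaussian width. We have

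$$
\|\phi(t)-\phi'(t')\|\le\|t-t'\|+\sqrt m\,\|\phi-\phi'\|_\infty .
$$

The majorizing measure theorem states that $w\asymp\gamma_2$ (Talagrand, 2014), and Dudley's bound gives $\gamma_2(\Phi,\|\cdot\|_\infty)\le C$. Taking products of admissible sequences yields $w(\Phi(T))\le C(w(T)+\sqrt m)$. By (2) and Cauchy–Schwarz, the next pre-activations lie in the convex hull of the symmetric set $\Phi(T)$. The first layer has $w(T)\le\sqrt m$. Induction and the Gaussian comparison used above give $A_L\le C^L$. □

### 8.2. Two General Lemmas

A *code* on a countable set is a function $b\ge0$ with $\sum e^{-b}\le1$. We allow $b=\infty$ and ignore such elements. By Kraft's inequality, the lengths of prefix-free binary descriptions form a code. We write $|v|$ for the number of nonzero entries of $v\in\{0,\pm1\}^m$.

**Lemma 8.1.** *Let $b$ be a code on indices $\iota$. For each $\iota$, let*

$$
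Z_\iota=\sup_\theta\Big[\sum_i\epsilon_iv_ig_i(\theta)+o(\theta)\Big],\qquad v\in\{0,\pm1\}^m,\quad |g_i|\le M,
$$

*where $v$, $g$, the bounded offset $o$ and the range of $\theta$ may depend on $\iota$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le1$ such that, for all $\iota$,*

$$
Z_\iota\le\mathbb EZ_\iota+M\sqrt{2|v|(b(\iota)+\xi)} .
$$

*Proof.* Take the least admissible $\xi$. McDiarmid's inequality and a union bound give $\mathbb P(\xi>s)\le\sum_\iota e^{-b(\iota)-s}\le e^{-s}$. □

Call two vectors *$(t,\eta)$-close* if they differ by more than $t$ on at most an $\eta$ fraction of the coordinates. Those coordinates are called *exceptional*.

**Lemma 8.2.** *Let $A\ge1$, and let $\mathcal F\subset[-1,1]^m$ satisfy*

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i\in D}\epsilon_if_i\le A\sqrt{|D|}\quad\text{for all }D\subset[m]. \tag{4}
$$

*For every integer $r\ge1$ and every $\eta\in(0,1]$, there are sets $\mathcal N_s\subset[-2^{1-s},2^{1-s}]^m$, $1\le s\le r$, with*

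$$
\log|\mathcal N_s|\le CA^24^s\log^2(2^{r-s+1}/\eta),
$$

*such that each $f\in\mathcal F$ is $(2^{-r},\eta)$-close to an element of $\mathcal N_1+\dots+\mathcal N_r$. This sumset has at most $\exp(CA^24^r\log^2(2/\eta))$ elements.*

*Proof.* **Step 1: One scale.** Let $t\le1$, and let $\mathcal G\subset[-2t,2t]^m$ satisfy (4). Take a maximal family $\mathcal M\subset\mathcal G$ in which no two elements are $(t,\eta)$-close. It is finite, and every element of $\mathcal G$ is $(t,\eta)$-close to a member. Put

$$
D_0=\lceil16A^2/t^2\rceil,\qquad N=D_0+\lceil2\eta^{-1}\log|\mathcal M|\rceil .
$$

Random sampling gives a set $T$ of at most $N$ coordinates on which any two members of $\mathcal M$ differ somewhere by more than $t$.

Fix one of the eight values $\alpha\in\{-2t,-3t/2,\dots,3t/2\}$. For $g\in\mathcal M$, label $i\in T$ by $0$ if $g_i\le\alpha$ and by $1$ if $g_i\ge\alpha+t/2$. Leave it unlabelled otherwise. A set $D$ is *shattered* if all binary labellings of it occur. In that case (4) gives $|D|t/4\le A\sqrt{|D|}$, so $|D|\le D_0$. Hence at most $(eN/D_0)^{D_0}$ sets are shattered.

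For any family of partial labellings, consider its subfamilies with label $0$ and with label $1$ at $i$. Their numbers of shattered sets add up to at most that of the family. Indeed, a set shattered by both remains shattered by the family when $i$ is added.

Complete a given labelling by scanning $T$. At each coordinate, output the label whose subfamily shatters more sets, with a fixed rule for ties. If this contradicts the given label, correct the output and pass to the other subfamily. Each correction at least halves the count, so there are at most $U=D_0\log_2(eN/D_0)$ corrections. Their positions determine the output, so there are at most $(eN/D_0)^U$ outputs.

Distinct members of $\mathcal M$ have conflicting labels for some $\alpha$, and therefore different outputs. Thus $x=\log|\mathcal M|/D_0$ satisfies $x\le12\log^2(2e(1+x/\eta))$. It follows that

$$
\log|\mathcal M|\le CA^2t^{-2}\log^2(2/\eta).
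$$

**Step 2: Iteration.** Start from the approximation $0$. At step $s$, for each approximation $g$ obtained so far, clip $\mathcal F-g$ to $[-2^{1-s},2^{1-s}]^m$. Contraction preserves (4). Apply Step 1 with $t=2^{-s}$ and exceptional fraction $\eta2^{s-r-1}$, and add the resulting increments to $g$. Let $\mathcal N_s$ contain all increments of step $s$. The exceptional fractions sum to less than $\eta$, and

$$
\log|\mathcal N_s|\le\sum_{s'\le s}CA^24^{s'}\log^2(2^{r-s'+2}/\eta).
$$

Both size bounds follow by geometric summation. □

### 8.3. Proof of Theorem 5.1

Write $A=A_L$. Let $\mathcal F$ consist of the vectors $f_i=(u(x_i)-u(x_i'))/2$ with $u\in\mathcal U_L$. It satisfies (4). For any $B\ge2\beta$, formula (2) gives

$$
K(x_i,x_i')=e^{-F_i},\qquad F_i=B^2\sum_ja_jf_{ji}^2,
$$

where $f_j\in\mathcal F$ and $(a_j)$ is a probability vector. Any unused weight is placed on a zero unit, with $w_j=0$.

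Two contractions bound the expectation in the theorem by $2AB^2\sqrt m$. Taking $B=2\beta$ proves the theorem when $\beta$ is below any absolute constant. We may therefore take $B=2^J\in[2\beta,4\beta)$ with $J$ a sufficiently large integer. For levels $1\le\ell\le J$, put

$$
t_\ell=2^{-\ell},\qquad \eta_\ell=J^{-4}(Bt_\ell)^{-6}.
$$

Also put

$$
\Gamma=AB\sqrt J,\qquad \eta_*=B^{-11},\qquad \ell_0=J-\lceil3\log_2J\rceil,\qquad \tau=t_{\ell_0}/64 .
$$

Then $4\eta_*\le\eta_\ell$ and $\tau\ge J^3/(64B)$. We must prove the bound $C\Gamma\sqrt m$. List the $2m$ inputs as $\bar x_1,\dots,\bar x_{2m}$.

#### 8.3.1. A shared description of the hidden layers

**Lemma 8.3.** *There is a family $\mathcal Z$ of lists $\zeta=(\zeta_1,\dots,\zeta_{2m})$ of vectors of norm at most $1$, with $\log|\mathcal Z|\le CA^2B^2$, that has the following property. Every network can be assigned a list $\zeta\in\mathcal Z$ and vectors $\tilde w_j$ with $\sum_ja_j\|\tilde w_j\|^2\le12$. Outside a set of "bad" units of total weight at most $J^{-2}$, we have $\|\tilde w_j\|\le B$, and $(\langle\tilde w_j,\zeta_i\rangle)_i$ is $(\tau,\eta_*)$-close to $(\langle w_j,z^{L-1}(\bar x_i)\rangle)_i$.*

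*Proof.* For $L=1$, take $\zeta_i=\bar x_i/R$ and $\tilde w_j=w_j$. Let $L\ge2$. By (2), $z^{L-1}=(\sqrt{\mu_p}\,u_p)_p$ with $u_p\in\mathcal U_{L-1}$ and a probability vector $\mu$. Put $\varrho_j(p)=w_{jp}/\sqrt{\mu_p}$. Then

$$
\langle w_j,z^{L-1}\rangle=\mathbb E_{p\sim\mu}\,\varrho_j(p)u_p,\qquad \mathbb E_\mu\varrho_j^2\le1 .
$$

Apply Lemma 8.2 to $\mathcal U_{L-1}$ on the $2m$ inputs, with $2^{-r}=\tau/4$ and $\eta=\eta_*\tau^2/96$. Then $r\le CJ$ and $\log|\mathcal N_s|\le CA^24^sJ^2$. Write

$$
u_p=\sum_{s\le r}\Delta_{s,p}+e_p,\qquad \Delta_{s,p}\in\mathcal N_s,\quad \|e_p\|_\infty\le3 .
$$

By Markov's inequality, all but an $\eta_*/2$ fraction of the indices $i$ satisfy $\mu\{p:|e_p(i)|>\tau/4\}\le\tau^2/48$. For these indices, $\mathbb E_\mu e_p(i)^2\le\tau^2/4$. Hence $|\mathbb E_\mu\varrho_j(p)e_p(i)|\le\tau/2$ for every $j$.

For each $s$, draw $M_s=\lceil C_1J^34^{-s}\tau^{-2}\rceil$ independent indices $p_{s,1},\dots,p_{s,M_s}$ from $\mu$. Put $\Lambda_s=\sqrt{M_s/(13J)}$ and $\varrho_{j,s}=\varrho_j\mathbf 1[|\varrho_j|\le\Lambda_s]$. Define

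$$
\zeta_i=\Big(\frac{2^{s/2-1}\Delta_{s,p_{s,e}}(i)}{\sqrt{M_s}}\Big)_{s\le r,\ e\le M_s},\qquad
\tilde w_j=\Big(\frac{2^{1-s/2}\varrho_{j,s}(p_{s,e})}{\sqrt{M_s}}\Big)_{s\le r,\ e\le M_s}.
$$

Then $\|\zeta_i\|^2\le\sum_s2^{-s}\le1$ and $\mathbb E\|\tilde w_j\|^2\le4$. The logarithm of the number of possible lists is at most

$$
\sum_sM_s\log|\mathcal N_s|\le CA^2J^6\tau^{-2}\le CA^2B^2 .
$$

Fix $j$, $i$ and $s$. Truncation changes $\mathbb E_\mu\varrho_j(p)\Delta_{s,p}(i)$ by at most $2^{1-s}/\Lambda_s$. The sampled terms are bounded by $2^{1-s}\Lambda_s$ and have second moment at most $4^{1-s}$. By Bernstein's inequality, their average deviates from its mean by at most $C2^{-s}/\Lambda_s$, except with probability $2e^{-13J}$. For a large absolute $C_1$, the two errors total at most $\tau/(2r)$.

Let $\varphi_j$ be the fraction of indices $i$ at which this fails for some $s$. Then $\mathbb E\varphi_j\le2re^{-13J}\le B^{-13}$. By Markov's inequality, some draw satisfies both $\sum_ja_j\varphi_j\le3B^{-13}$ and $\sum_ja_j\|\tilde w_j\|^2\le12$. Declare $j$ bad if $\varphi_j>\eta_*/2$ or $\|\tilde w_j\|>B$. The bad units have total weight at most $18B^{-2}\le J^{-2}$. □

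#### 8.3.2. Descriptions of the active sets

Put $\pi_{j\ell}=B^2a_jt_\ell^2$, so that $\sum_{j,\ell}\pi_{j\ell}\le B^2$. Put $\kappa_0=1$ and $\kappa_\nu=8^\nu J^2$ for $\nu\ge1$.

**Lemma 8.4.** *For each $\zeta\in\mathcal Z$ there is a code $b_\zeta$ on subsets of $[m]$, with $b_\zeta(\emptyset),b_\zeta([m])\le C$, such that the following holds. Each network assigned to $\zeta$ has sets $S^\nu_{j\ell}$, $\nu\ge0$, which equal a set $S_{j\ell}$ for all large $\nu$. With $S^{-1}_{j\ell}=\emptyset$ and*

$$
H^\nu_i=\sum_{j,\ell}\pi_{j\ell}\mathbf 1[i\in S^\nu_{j\ell}\triangle S^{\nu-1}_{j\ell}],
$$

*they satisfy:*

*(a) $\{i:|f_{ji}|\ge t_\ell\}\subset S_{j\ell}\subset\{i:|f_{ji}|>t_\ell/8\}$;*

*(b) $\|H^\nu\|\le C2^{-\nu}\kappa_\nu^{-1}\sqrt m$ for $\nu\ge1$;*

*(c) $\sum_{j,\ell}\pi_{j\ell}\,b_\zeta(S^\nu_{j\ell})\le C\Gamma^2\kappa_\nu$ for $\nu\ge0$.*

*Proof.* We first describe vectors $g^\nu_{j\ell}$ that are $(2^{-\nu-4}t_\ell,\ 256^{-\nu}\eta_\ell)$-close to $f_j$. The decoder knows $\zeta$ and the inputs.

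**Step 1: A small test set.** Consider the functions

$$
i\mapsto\min\{1,(|\langle v,\zeta_i\rangle|-1)_+\},\qquad\|v\|\le64B^2 .
$$

Draw $N=2^{14}B^{26}$ uniform indices from $[2m]$. By symmetrization and contraction, the expected largest excess of the full average over the sample average is at most $128B^2/\sqrt N=\eta_*$. Fix a sample $T$ that achieves this bound. After rescaling, it has the following property for all $\ell$ and all $\|v\|\le B$: if $|\langle v,\zeta_i\rangle|\le t_\ell/64$ on $T$, then $|\langle v,\zeta_i\rangle|\le t_\ell/32$ outside an $\eta_*$ fraction of $[2m]$.

**Step 2: Stage $0$ for good units and $\ell\le\ell_0$.** Start from $v=0$ and run rounds $\ell=1,\dots,\ell_0$ without resetting $v$. In round $\ell$, as long as some $i\in T$ has $|\langle\tilde w_j-v,\zeta_i\rangle|>t_\ell/64$, add $\pm(t_\ell/64)\zeta_i$ to $v$, with the sign of that inner product. Each update decreases $\|\tilde w_j-v\|^2$ by at least $(t_\ell/64)^2$. So $\|\tilde w_j-v\|\le B$ throughout, and the numbers $N_\ell$ of updates satisfy

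$$
\sum_\ell t_\ell^2N_\ell\le C\|\tilde w_j\|^2. \tag{5}
$$

The vector $v_\ell$ at the end of round $\ell$ is described by its updates and the ends of the rounds. This takes $CJ(\ell+\sum_{\ell'\le\ell}N_{\ell'})$ bits. Another $C/t_\ell$ bits describe a function $\tilde\phi$ within $t_\ell/64$ of $\phi_j$, regarded as an element of $\Phi$. Outside at most $4\eta_*m\le\eta_\ell m$ indices,

$$
|\tilde\phi(\langle v_\ell,\zeta_i\rangle)-u_j(\bar x_i)|\le t_\ell/64+t_\ell/32+\tau\le t_\ell/16 .
$$

Taking half-differences over the pairs gives $g^0_{j\ell}$. By (5) and geometric summation, these lengths, weighted by $a_jt_\ell^2$, total at most $CJ\sum_ja_j(1+\|\tilde w_j\|^2)\le CJ$.

**Step 3: All other cases.** Use the sumsets of Lemma 8.2. At stage $0$ the length is at most $CA^2t_\ell^{-2}\log^2(2/\eta_\ell)$.

- There are $O(\log J)$ levels $\ell>\ell_0$, and each has $\log(2/\eta_\ell)\le C\log J$. Their weighted total is at most $CA^2\log^3J\le CA^2J$.
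- The bad units contribute at most $J^{-2}\cdot CA^2J^3=CA^2J$.

At a stage $\nu\ge1$ the length is at most $CA^2t_\ell^{-2}4^\nu(J+\nu)^2$. The weighted total for stages $0,\dots,\nu$ is therefore at most $CA^2J\kappa_\nu$. Recording $\ell$, $\nu$ and the type of description changes only the constant.

**Step 4: The sets.** Fix $j$ and $\ell$, and drop them from the notation. Put $\delta_\nu=2^{-\nu-4}t$ and

$$
\alpha_{-1}=\theta_{-1}=3t/8,\qquad\alpha_\nu=\alpha_{\nu-1}-2\delta_\nu,\qquad\theta_\nu=\theta_{\nu-1}+2\delta_\nu .
$$

Then $t/8<\alpha_\nu\le\theta_\nu<t$. Obtain $S^\nu$ from $S^{\nu-1}$ by inserting every $i$ with $|g^\nu_i|\ge\theta_{\nu-1}+\delta_\nu$ and deleting every $i$ with $|g^\nu_i|\le\alpha_{\nu-1}-\delta_\nu$.

The vectors $g^0,\dots,g^\nu$ describe $S^\nu$. Let $b_\zeta(S)$ be the length of the shortest description of $S$, with two short words reserved for $\emptyset$ and $[m]$. Steps 2 and 3 give (c).

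Call $i$ *misplaced at stage $\nu$* if $i\in S^\nu$ and $|f_i|\le\alpha_\nu$, or if $i\notin S^\nu$ and $|f_i|\ge\theta_\nu$. Suppose $|g_i^\nu-f_i|\le\delta_\nu$. Then $i$ is not misplaced at stage $\nu$, and its membership changes only if it was misplaced at stage $\nu-1$. Thus every index that changes at a stage $\nu\ge1$ is exceptional for $g^\nu$ or $g^{\nu-1}$, and

$$
|S^\nu\triangle S^{\nu-1}|\le257\cdot256^{-\nu}\eta_\ell m .
$$

For large $\nu$ there are no exceptional indices. The sets then stabilize and satisfy (a). Finally, the triangle inequality gives

$$
\|H^\nu\|\le C\sum_\ell(Bt_\ell)^216^{-\nu}\sqrt{\eta_\ell m}\le C16^{-\nu}J^{-2}\sqrt m,
$$

which is (b). □

#### 8.3.3. A penalized bound for the exponent

Fix the choices of Lemmas 8.3 and 8.4 for every network. Write $\sup_\zeta$ for the supremum over the networks assigned to $\zeta$, and discard unused lists. Put

$$
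Q_i=\frac1{128}\sum_{j,\ell}\pi_{j\ell}\mathbf 1[i\in S_{j\ell}],\qquad G_i=F_i-Q_i .
$$

For $|s|\le1$ we have $\sum_{\ell:\,t_\ell<8|s|}t_\ell^2\le128s^2$. If also $|s|\ge1/B$, then some level has $t_\ell\le|s|\le2t_\ell$. So (a) implies

$$
Q_i\le F_i\le1+512Q_i . \tag{6}
$$

In particular, $G_i\ge0$.

**Lemma 8.5.** *For every $\zeta$, every $D\subset[m]$ and every $\lambda>0$,*

$$
\mathbb E\sup_\zeta\sum_{i\in D}(\epsilon_iG_i-\lambda F_i)\le2\lambda\sqrt{|D|m}+C\Gamma^2/\lambda .
$$

*Proof.* Let

$$
\chi_\ell(s)=\min(s^2,4t_\ell^2)-\min(s^2,t_\ell^2)-t_\ell^2/128 .
$$

This function is $4t_\ell$-Lipschitz and satisfies $|\chi_\ell|\le3t_\ell^2$. By (a) and telescoping,

$$
G_i=B^2\sum_ja_j\min(f_{ji}^2,B^{-2})+B^2\sum_{j,\ell}a_j\mathbf 1[i\in S_{j\ell}]\,\chi_\ell(f_{ji}). \tag{7}
$$

By contraction, the first term contributes at most $2AB\sqrt{|D|}\le\lambda|D|+\Gamma^2/\lambda$ to the expected supremum.

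For each $\ell$, apply Lemma 8.1 to pairs $(S,S')$, with code $b_\zeta(S)+b_\zeta(S')$ and $v=(\mathbf 1_S-\mathbf 1_{S'})\mathbf 1_D$. Contraction bounds the mean by $4t_\ell A\sqrt{|v|}$. Hence

$$
\sup_{f\in\mathcal F}\sum_i\epsilon_iv_i\chi_\ell(f_i)\le Ct_\ell\sqrt{|v|}\,\Big(A^2+t_\ell^2\big(b_\zeta(S)+b_\zeta(S')+\xi_\ell\big)\Big)^{1/2}.
$$

Put $\xi=\sum_\ell t_\ell^2\xi_\ell$, so that $\mathbb E\xi\le1$. In the second term of (7), expand $\mathbf 1_{S_{j\ell}}=\sum_{\nu\ge0}(\mathbf 1_{S^\nu_{j\ell}}-\mathbf 1_{S^{\nu-1}_{j\ell}})$. By Cauchy–Schwarz over $(j,\ell)$ and (c), stage $\nu$ contributes at most

$$
C\Gamma\sqrt{1+\xi}\,\Big(\kappa_\nu\sum_{i\in D}H_i^\nu\Big)^{1/2}
$$

to $\sum_{i\in D}\epsilon_iG_i$. For $\nu\ge1$, (b) gives $\kappa_\nu\sum_DH_i^\nu\le C2^{-\nu}\sqrt{|D|m}$. For $\nu=0$, we have $H_i^0\le128F_i+\sum_{\nu\ge1}H_i^\nu$. All stages together thus contribute at most

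$$
C\Gamma\sqrt{1+\xi}\,\Big(\sum_DF_i+\sqrt{|D|m}\Big)^{1/2}\le\lambda\sum_DF_i+\lambda\sqrt{|D|m}+\frac{C\Gamma^2(1+\xi)}\lambda .
$$

Subtract the penalty, then take the supremum and the expectation. □

#### 8.3.4. From the exponent to the kernel

**Step 1: A random representation.** For a given network, select each pair $(j,\ell)$ independently with probability $1-e^{-\pi_{j\ell}/128}\le\pi_{j\ell}$. Write $\mathbb E'$ for expectation over this selection. For $\nu\ge0$, let $\Omega^\nu$ be the set of indices that lie in none of the selected sets $S^\nu_{j\ell}$. Put

$$
\Omega^{-1}=\emptyset,\qquad v^\nu=\mathbf 1_{\Omega^\nu}-\mathbf 1_{\Omega^{\nu-1}},\qquad D_\nu=\Omega^\nu\triangle\Omega^{\nu-1}.
$$

Define $Q^\nu$ like $Q$, using the sets $S^\nu_{j\ell}$. Then $i\in\Omega^\nu$ with probability $e^{-Q_i^\nu}$. Since $Q^\nu=Q$ for large $\nu$,

$$
e^{-F_i}=\sum_{\nu\ge0}\mathbb E'\,v_i^\nu e^{-G_i}. \tag{8}
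$$

**Step 2: Three estimates.** First,

$$
\mathbb E'|D_\nu|\le C2^{-\nu}\kappa_\nu^{-1}m\le C16^{-\nu}m. \tag{9}
$$

This is trivial for $\nu=0$. For $\nu\ge1$ it follows from $\mathbb E'|D_\nu|\le\sum_iH_i^\nu$ and (b).

Second, (6) gives $F_i\le1+512Q_i^\nu+4\sum_{\nu'\ge1}H_i^{\nu'}$. By (b) and the boundedness of $s^2e^{-s}$ on $[0,\infty)$,

$$
\mathbb E'\sum_{i\in\Omega^\nu}F_i^2=\sum_iF_i^2e^{-Q_i^\nu}\le Cm .
$$

Since $D_\nu\subset\Omega^\nu\cup\Omega^{\nu-1}$, Cauchy–Schwarz and (9) yield

$$
\mathbb E'\Big[\sum_{i\in D_\nu}F_i+2\sqrt{|D_\nu|m}\Big]\le C4^{-\nu}m. \tag{10}
$$

Third, let $b^*_\zeta(\Omega)$ be the minimum of $1+\sum_e(1+b_\zeta(S_e))$ over finite lists $(S_e)$ whose union is $[m]\setminus\Omega$. This is a code, because $\sum_{N\ge0}e^{-1-N}\le1$. We have $b^*_\zeta(\emptyset)\le C$, and (c) gives

$$
\mathbb E'\,b^*_\zeta(\Omega^\nu)\le C\Gamma^2\kappa_\nu. \tag{11}
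$$

**Step 3: Conclusion.** Put $\lambda_\nu=2^\nu\Gamma/\sqrt m$. For each $\nu$, apply Lemma 8.1 to triples $(\zeta,\Omega,\Omega')$, with the code

$$
b=\log|\mathcal Z|+b^*_\zeta(\Omega)+b^*_\zeta(\Omega').
$$

Take $v=\mathbf 1_\Omega-\mathbf 1_{\Omega'}$, $D=\Omega\triangle\Omega'$ and

$$
Z=\sup_\zeta\sum_{i\in D}\big(\epsilon_iv_ie^{-G_i}-\lambda_\nu F_i\big).
$$

On $[0,\infty)$, the function $e^{-s}$ is bounded by $1$ and is 1-Lipschitz. Contraction with an offset and Lemma 8.5 therefore bound $\mathbb EZ$. We obtain, for all triples and all networks assigned to $\zeta$,

$$
\sum_i\epsilon_iv_ie^{-G_i}\le\lambda_\nu\Big(\sum_DF_i+2\sqrt{|D|m}\Big)+\frac{C\Gamma^2}{\lambda_\nu}+\sqrt{2|D|(b+\xi_\nu)},
$$

where $\xi_\nu$ depends only on the signs and $\mathbb E\xi_\nu\le1$.

Substitute $(\Omega^\nu,\Omega^{\nu-1})$, apply $\mathbb E'$, and use (8)–(11) with Cauchy–Schwarz. For every network,

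$$
\sum_i\epsilon_ie^{-F_i}\le C\sum_{\nu\ge0}\Big(2^{-\nu}\Gamma\sqrt m+\sqrt{2^{-\nu}m(\Gamma^2+\xi_\nu)}\Big).
$$

The right side does not depend on the network, and its expectation is at most $C\Gamma\sqrt m$. □

### 8.4. Proof of Theorem 5.2

The first two statements follow from Theorem 5.1 and Property 2. For the last, apply the bound with $\beta=2^j$ and failure probability $\delta/(j(j+1))$ for each $j\ge1$. The extra term $\sqrt{2\log(j(j+1))}$ is at most $C\Psi(2^j)$. Since $\Psi(2\beta)\le4\Psi(\beta)$, rounding $\beta(h,\gamma)$ up to such a power of two changes only $C$. □

### 8.5. Proof of Theorem 5.3

By rescaling, take $R=\gamma=1$. For points $x_*,x_1,\dots,x_N$ in the unit ball, put

$$
\psi_K(p)=1-K(x_p,0)-K(0,x_*)+K(x_p,x_*).
$$

**Lemma 8.6.** *Suppose each $S\subset[N]$ has a kernel $K_S\in\mathcal K_L(\beta)$ with $\psi_{K_S}(p)=0$ for $p\notin S$. Suppose also that $\mathbb E_S\psi_{K_S}(p)\ge\varkappa>0$ for every $p$, where $S$ is uniform. Then $\mathcal D_L(\beta)\ge c\varkappa V\sqrt{\min(N,n_*)}$.*

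*Proof.* Take independent fair bits $\omega_i$, signs $\epsilon_i$ and uniform indices $p_i\in[N]$. For a set $\mathcal R$ of classes, define

$$
X_i(\mathcal R,\epsilon)=\begin{cases}\mathbf 1[y_i\in\mathcal R]\,x_*&\text{if }\omega_i=1,\\ \mathbf 1[\epsilon_i=1]\,x_{p_i}&\text{if }\omega_i=0.\end{cases}
$$

For fixed $\mathcal R$ this is an admissible sample, and replacing $\epsilon$ by $-\epsilon$ preserves its law. In the following combination, all pairs with $\omega_i=\omega_j$ cancel:

$$
\hat d_{\mathcal R,\epsilon}-\hat d_{\mathcal R,-\epsilon}-\hat d_{\emptyset,\epsilon}+\hat d_{\emptyset,-\epsilon}=2\sum_pZ_p\psi_K(p),
$$

where

$$
Z_p=\sum_{i:\,p_i=p}a_i\epsilon_i,\qquad a_i=(1-\omega_i)\sum_{j\ne i}c_{ij}\,\omega_j\mathbf 1[y_j\in\mathcal R].
$$

The four expected losses cancel as well. Averaging over a uniform $\mathcal R$ gives

$$
2\mathcal D_L(\beta)\ge\mathbb E\sup_K\sum_pZ_p\psi_K(p).
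$$

Let $S=\{p:Z_p>0\}$, with zeros assigned by fair coins. Given $\mathcal R$, $\omega$ and $(p_i)$, the $Z_p$ are independent and symmetric. So $S$ is uniform and independent of $(|Z_p|)_p$. Choosing $K_S$ gives $2\mathcal D_L(\beta)\ge\varkappa\sum_p\mathbb E|Z_p|$.

For $i$ in class $r$, write $c_i=c'+c''$ with $c'=2q(n-m_r)$ and $c''=2(1-q)(m_r-1)$. The sum $\sum_{j\ne i}c_{ij}\mathbf 1[y_j\in\mathcal R]$ has mean $(c'-c'')/2$ and variance at least $c''^2/4$. Its second moment is therefore at least $c_i^2/20$. Jensen's inequality over the $\omega_j$ gives $\mathbb Ea_i^2\ge c_i^2/160$. Since $|a_i|\le c_i$,

$$
\mathbb EZ_p^2\ge\frac{V^2}{160N},\qquad
\mathbb EZ_p^4\le3\,\mathbb E\Big(\sum_{i:\,p_i=p}c_i^2\Big)^2\le\frac{3V^4}{N^2}\Big(1+\frac N{n_*}\Big).
$$

The inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$ completes the proof. □

**Step 1: Every depth.** Take $N=\lceil\beta^2\rceil$, orthonormal points $x_*,x_1,\dots,x_N$, and $\theta=\beta/\sqrt{N+1}$. Use one ReLU unit with weight vector $\theta(x_*+\sum_{p\in S}x_p)$, followed by $L-1$ layers with the single weight $1$. Then

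$$
\psi_{K_S}(p)=2(1-e^{-\theta^2})\mathbf 1[p\in S],
$$

so we may take $\varkappa=c\min(1,\beta^2)$. Lemma 8.6 gives the second bound of the theorem. It also gives the first when $\beta\le e^{160}$. From now on, let $\beta>e^{160}$.

**Step 2: An incidence structure with constant margin.** We use the tower of Garcia & Stichtenoth (1996). For every $s=8^i$ with $i\ge1$, it provides a function field over $\mathbb F_{64}$ with genus at most $s$ and at least $7s$ rational places. Take the largest such $s$ with $e^{20s}\le\beta$. Then $s\ge(\log\beta)/160$.

Choose a rational place $P_\infty$ and a set $\mathcal P$ of $6s$ other rational places. Let $\mathcal L_1$ and $\mathcal L_2$ be the Riemann–Roch spaces of $2sP_\infty$ and $4sP_\infty$. They have the following standard properties:

- $\dim\mathcal L_1\ge s+1$ and $\dim\mathcal L_2\le4s+1$;
- a product of two elements of $\mathcal L_1$ lies in $\mathcal L_2$;
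- a nonzero element of $\mathcal L_2$ vanishes at no more than $4s$ places of $\mathcal P$.

Fix $\mathcal X_0\subset\mathcal L_1$ of size $s$. The *points* are the pairs $(x,y)\in\mathcal X_0\times\mathcal L_2$. Their number $N_0$ is at most $s\,64^{4s+1}\le e^{20s}\le\beta$. Each $(a,b)\in\mathcal L_1\times\mathcal L_2$ defines a *line* $\{(x,ax+b):x\in\mathcal X_0\}$. Every line has $s$ points, and every point lies on $D=|\mathcal L_1|\ge2^s$ lines. Two points lie on at most one common line.

Index coordinates by triples $(P,\xi,\upsilon)\in\mathcal P\times\mathbb F_{64}^2$, with one extra coordinate in front. For a point $p=(x,y)$ and a line $\lambda=(a,b)$, put

$$
x_p=\frac1{\sqrt2}\Big(1,\ \frac{\mathbf 1[(\xi,\upsilon)=(x(P),y(P))]}{\sqrt{6s}}\Big),\qquad
w_\lambda=\sqrt2\Big(-2,\ \frac{3\cdot\mathbf 1[\upsilon=a(P)\xi+b(P)]}{\sqrt{6s}}\Big).
$$

Then $\|x_p\|=1$, $\|w_\lambda\|^2=1160$, and

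$$
\langle w_\lambda,x_p\rangle=-2+\frac{|\{P\in\mathcal P:(y-ax-b)(P)=0\}|}{2s}.
$$

This equals $1$ if $p\in\lambda$ and is at most $0$ otherwise. Hence $\mathrm{ReLU}(\langle w_\lambda,x_p\rangle)=\mathbf 1[p\in\lambda]$.

Take disjoint copies of the structure in orthogonal subspaces, so that the total number $N$ of points is the largest multiple of $N_0$ not exceeding $\beta^2s/10^5$. Then $N\ge c\beta^2\log\beta$. Let $x_*$ be a unit vector orthogonal to all the copies.

**Step 3: The networks.** Put $\alpha=2^{s-1}/D\le1$. Given $S\subset[N]$, let $W_S$ have the row $x_*$ and a row $\sqrt\alpha\,w_\lambda$ for every line $\lambda\subset S$. For the resulting one-layer network,

$$
\psi(p)=(1-e^{-1})(1-e^{-Y_p}),\qquad Y_p=\alpha\,|\{\lambda:p\in\lambda\subset S\}| .
$$

This vanishes for $p\notin S$.

The lines through $p$ are disjoint outside $p$. Given $p\in S$, the count in $Y_p$ is therefore binomial with parameters $D$ and $2^{1-s}$. So $Y_p$ has conditional mean $1$ and conditional variance at most $1$. The Paley–Zygmund inequality gives

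$$
\mathbb P(Y_p\ge1/2)\ge\tfrac12\cdot\tfrac18=\tfrac1{16}.
$$

There are $ND/s$ lines, so

$$
\mathbb E\|W_S\|_F^2=1+1160\,\alpha\,\frac{ND}{s}\,2^{-s}=1+\frac{580N}{s}\le\frac{\beta^2}{32}.
$$

Let $K_S$ be the kernel of this network if $\|W_S\|_F\le\beta$, and the constant kernel otherwise. The second case has probability at most $1/32$ and gives $\psi=0$. Lemma 8.6 therefore applies with $\varkappa=(1-e^{-1})(1-e^{-1/2})/32$. Since $\sqrt N\ge c\Psi(\beta)$, the first bound of the theorem follows. □
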